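\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Almost global non-invasive stabilization of axial Hopf branches near onset in networks of Van der Pol oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariant Pyragas control can make a periodic solution with a prescribed symmetry locally stable. We show that it can also eliminate all competing attractors. We consider a finite network of Van der Pol oscillators whose velocities are coupled by an arbitrary symmetric matrix, and any Hopf branch with $\mathbb C$-axial symmetry. We construct a non-invasive linear velocity feedback, with constant gains and finitely many delays, under which the cycles of this branch sufficiently close to the bifurcation point attract an open dense set of initial data. All other solutions tend to zero. For the cubic network of Balanov, Hooton, Krawcewicz and Rachinskii, this covers all twelve symmetry types and every positive coupling strength, including the type which their control does not stabilize even locally.
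\end{abstract}

\section{Introduction}

The method of Pyragas \cite{Pyr} aims to stabilize a $T$-periodic solution by feeding back the difference $x(t-T)-x(t)$. This feedback is \emph{non-invasive}: it vanishes on the target. If the target has a spatio-temporal symmetry $gx(t-\theta T)=x(t)$, one can use instead the term
\begin{equation}\label{term}
\mathcal K\big(gx(t-\theta T)-x(t)\big),
\end{equation}
or a sum of such terms, and thus distinguish between solutions of equal period \cite{FFHS,PBS,Sch,SB}. Near a Hopf point, stability is usually deduced from the characteristic equation of the equilibrium, as in \cite{FFGHS}.

Balanov, Hooton, Krawcewicz and Rachinskii \cite{BHKR} applied this approach to eight Van der Pol oscillators coupled with strength $a>0$ along the edges of a cube. They considered 56 branches, of twelve symmetry types. One type is stable without control. They proved that nine more are locally stabilized near onset once a scalar gain exceeds an explicit threshold. For the type ${}^+\mathbb Z_3^t$, their stability domain contains only bounded values of $a$ (up to about $0.45$). For the type ${}^+D_3$ their control fails. They related this failure to a group theoretic obstruction at $a=0$, which they conjectured to persist for weak coupling.

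Other general results also concern local stability. De Wolff \cite{dW} stabilized discrete waves, not necessarily small, by one term \eqref{term} with a scalar gain. Her theorem requires the unstable eigenvalues of the twisted monodromy matrix to lie in $(-e^2,-1)$. Sieber \cite{Sie} stabilized generic periodic orbits by extended delayed feedback with time- or state-dependent gains. Restrictions on constant gains were found in \cite{HKR,dWS}. Local stability says little about the outcome from a given initial state, since delayed feedback can create new attractors and complicated basins \cite{BJS,YH}.

In this paper, we strengthen the stabilization theorems of \cite{BHKR} in three ways.
\begin{itemize}
\item[(a)] Local stability is replaced by attraction of an open dense set of initial data. Attraction of all data is impossible, because the origin remains an equilibrium.
\item[(b)] All twelve types are stabilized, for every $a>0$.
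\item[(c)] The cube is replaced by any network with a symmetric coupling matrix. The target can be any $\mathbb C$-axial branch, however unstable the equilibrium is at the bifurcation point.
\end{itemize}
As in \cite{BHKR}, the bifurcation parameter is close to its critical value, the gains do not depend on it, and the delays are rational multiples of the period of the target. For (b) and (c) we use more than one delay. For the ten types other than ${}^+\mathbb Z_3^t$ and ${}^+D_3$, we show that the controls of \cite{BHKR} already achieve (a).

We first prove that the equilibrium attracts all solutions at the bifurcation point, and then pass to the bifurcating cycle. This scheme was used by Stan and Sepulchre \cite{SS} for finite-dimensional passive oscillators, together with the multipliers of Popov and of Zames and Falb \cite{ZF}. The new difficulty is that a non-invasive control may have to vanish on unstable modes at exactly the critical frequency. We resolve it by constructing a filter which satisfies a degenerate frequency inequality (Lemma \ref{filter}), and then removing the degeneracy by a perturbation. The construction borrows the fractional linear transformation of extended delayed feedback \cite{SSG}. It also uses a latency to rotate the phase of a gain, as in \cite{FS}.

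Section \ref{unc} describes the network and its branches, and Section \ref{main} states the results. They are proved in Section \ref{proofs} and discussed in Section \ref{concl}. The data for the cube are collected in the Appendix.

\section{Uncontrolled system}\label{unc}

Let $\mathcal A$ be a real symmetric $n\times n$ matrix. We study the system
\begin{equation}\label{sys}
\ddot x=(\alpha-x^2)\dot x-x+\mathcal A\dot x+u,\qquad x\in W:=\mathbb R^n,
\end{equation}
where products of vectors are taken componentwise and $u$ is the control. In this section $u=0$. The system of \cite{BHKR} corresponds to $n=8$ and $\mathcal A=\frac a2\mathcal B$, where $-\mathcal B$ is the graph Laplacian of the cube.

A \emph{Hopf point} is a value $\alpha_o$ for which the matrix
\[
M:=\alpha_oI+\mathcal A
\]
is singular. We write $m\ge0$ for the largest eigenvalue of $M$. For the cube, $\alpha_o=m=ka$ with $k=0,1,2,3$.

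Let $H$ be a group of signed permutation matrices commuting with $\mathcal A$, and let $\varphi:H\to\mathbb R/\mathbb Z$ be a homomorphism. We assume that $-I\in H$ and $\varphi(-I)=1/2$. A $T$-periodic function has the symmetry $H^\varphi$ if $gx(t-\varphi(g)T)=x(t)$ for all $g\in H$. Let $t_0\in(0,1/2]$ be the least positive value of $\varphi$. Following \cite{BHKR}, we form the averages
\[
P=\frac1{|\ker\varphi|}\sum_{\varphi(g)=0}g,\qquad
R=\frac1{|\ker\varphi|}\sum_{\varphi(g)=t_0}g,
\]
and we put $\tau=2\pi t_0$. The matrix $P$ is an orthogonal projector, and $R=gP=Pg$ whenever $\varphi(g)=t_0$. Hence $R^\top R=RR^\top=P$ and $RM=MR$. Moreover, $x$ has the symmetry $H^\varphi$ if and only if $Rx(t-t_0T)=x(t)$.

The symmetry $H^\varphi$ is called \emph{$\mathbb C$-axial} at $\alpha_o$ if the space
\begin{equation}\label{axial}
\{v\in\mathbb C^n:\ Mv=0,\ Rv=e^{i\tau}v\}
\end{equation}
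has complex dimension one. This is the hypothesis of the equivariant Hopf theorem \cite{GSS}. It holds for the twelve types of \cite{BHKR} (see the Appendix). It also holds, with $H=\{\pm I\}$, whenever $-\alpha_o$ is a simple eigenvalue of $\mathcal A$. From now on $H^\varphi$ is $\mathbb C$-axial, $v$ is a unit vector in \eqref{axial}, and $\nu=\frac14\sum_j|v_j|^4$.

We need the following standard description of the branch.

\begin{theorem}\label{branch}
For small $\alpha-\alpha_o>0$, the uncontrolled system has a periodic solution $x_\alpha$ with the symmetry $H^\varphi$ and period $T_\alpha=2\pi/\omega(\alpha)$, such that
\[
x_\alpha(t)=r\Re(ve^{i\omega t})+O(r^3),\qquad \alpha-\alpha_o=\nu r^2+O(r^4).
\]
The function $\omega$ is analytic near $\alpha_o$, with $\omega(\alpha_o)=1$ and $\omega'(\alpha_o)=0$.
\end{theorem}

\begin{proof}
Rescale the period to $2\pi$. Functions with the symmetry $H^\varphi$ contain only odd harmonics, so differentiation $\partial$ is invertible on them. The equation becomes
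\[
\omega\,\partial x+\omega^{-1}\partial^{-1}x-(M+\alpha-\alpha_o)x+\tfrac13x^3=0.
\]
At $(\alpha,\omega)=(\alpha_o,1)$, the linear part acts on the $k$-th harmonic as $i(k-1/k)-M$. Its kernel is therefore $\Re(\mathbb C ve^{it})$. The $S^1$-equivariant Lyapunov--Schmidt reduction gives $x=r\Re(ve^{it})+O(r^3)$ and the equation
\[
i(\omega-\omega^{-1})-(\alpha-\alpha_o)+\nu r^2+O(r^4)=0,
\]
which is analytic in $(\alpha,\omega,r^2)$. By the implicit function theorem, $r^2$ and $\omega$ are analytic functions of $\alpha$. The imaginary part gives $\omega=1+O(r^4)$.
\end{proof}

\section{Main Results}\label{main}

Our controls are built from the differences
\[
d_1(t)=\dot x(t)+\dot x(t-T_\alpha/2),\qquad
d_2(t)=\dot x(t)-R\,\dot x(t-t_0T_\alpha).
\]
Both vanish on every $T_\alpha$-periodic function with the symmetry $H^\varphi$. The phase space of \eqref{sys} is the space of $C^1$ histories on an interval whose length is the largest delay. If there is no delay, it is $W\oplus W$.

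We say that a control \emph{stabilizes the branch almost globally near onset} if there is $\alpha^*>\alpha_o$ such that, for every $\alpha\in(\alpha_o,\alpha^*)$:
\begin{itemize}
\item[(G1)] $x_\alpha$ is an orbitally exponentially stable solution of \eqref{sys};
\item[(G2)] every solution exists for all $t\ge0$ and converges either to zero or to a time shift of $x_\alpha$;
\item[(G3)] the initial data of the solutions converging to zero form a closed nowhere dense set.
\end{itemize}

\begin{theorem}\label{A}
For every $\bar m\ge0$ there exist an integer $N\ge1$ and real numbers $\kappa_0,\dots,\kappa_{N^2}$ with the following property. Take any network \eqref{sys}, any Hopf point with $m\le\bar m$, and any $\mathbb C$-axial symmetry $H^\varphi$. Then there is $b^*>0$ such that, for every $b\in(0,b^*)$ and all sufficiently small $\varepsilon>0$, the non-invasive control
\begin{equation}\label{new}
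u(t)=-\varepsilon d_1(t)-\sum_{j=0}^{N^2}\kappa_j\,d_1\Big(t-\frac{jT_\alpha}{2N}\Big)+b\,d_2\Big(t-\frac{T_\alpha}4\Big)
\end{equation}
stabilizes the branch $x_\alpha$ almost globally near onset.
\end{theorem}

Taking $\bar m=3a$ for the finitely many branches of \cite{BHKR}, we obtain the following.

\begin{corollary}
For the cube with any $a>0$, each of the 56 branches listed in \cite[Table 1]{BHKR} is stabilized almost globally near onset by a control \eqref{new}. The same numbers $N,\kappa_j,b,\varepsilon$ can be used for all these branches.
\end{corollary}

If the range of $P$ contains no unstable mode, the simpler controls of \cite{BHKR} suffice. They are
\begin{align}
u(t)&=-b\,d_2(t),\label{old1}\\
u(t)&=-b(I-P)\dot x(t).\label{old2}
\end{align}

\begin{theorem}\label{B}
Let $H^\varphi$ be $\mathbb C$-axial, let $M$ be negative semidefinite on $PW$, and let $b>m$. Then \eqref{old1} stabilizes the branch almost globally near onset. If $t_0=1/2$, so does \eqref{old2}.
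\end{theorem}

For the cube, Theorem \ref{B} applies to all types except ${}^+D_3$ and ${}^+\mathbb Z_3^t$. Its condition $b>ka$ is the one under which local stability is proved in \cite[Theorems 3.1 and 3.2]{BHKR}. The next statement confirms, for these two controls and all coupling strengths, the failure predicted in \cite[Remark 3.4]{BHKR}.

\begin{proposition}\label{C}
For the cube, let $a>0$ and $b\in\mathbb R$. Under either \eqref{old1} or \eqref{old2}, the cycles $x_\alpha$ of type ${}^+D_3$ are unstable for all sufficiently small $\alpha-\alpha_o>0$.
\end{proposition}

\section{Proofs}\label{proofs}

Each of the above controls has the form
\[
u(t)=-\sum_{j=0}^{l}C_j\,\dot x(t-\sigma_j/\omega),\qquad 0=\sigma_0<\dots<\sigma_l=h,
\]
where $\omega=\omega(\alpha)$, and $C_j,\sigma_j$ do not depend on $\alpha$. We take $\omega t$ as the new time and write \eqref{sys} in the Li\'enard form
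\begin{equation}\label{lien}
\omega\dot x=-y+(M+\alpha-\alpha_o)x-\tfrac13x^3-\sum_jC_jx(t-\sigma_j),\qquad \omega\dot y=x.
\end{equation}
The first equation defines $y$, and the second is then equivalent to \eqref{sys}. System \eqref{lien} has fixed delays and depends analytically on $\alpha$ near $\alpha_o$. At $\alpha=\alpha_o$ we call it the \emph{critical system}. Its characteristic matrix at the origin is $\lambda Z(\lambda)$, where
\[
Z(\lambda)=(\lambda+\lambda^{-1})I-M+\sum_jC_je^{-\lambda\sigma_j}.
\]
Since $\lambda Z(\lambda)=I$ at $\lambda=0$, zero is never a characteristic root.

The matrices $M$ and $R$ are normal and commute. So they have an orthonormal basis of joint eigenvectors containing $v$, with eigenvalues $(\mu,\rho)$ satisfying $\mu\le m$ and $|\rho|\in\{0,1\}$. By \eqref{axial}, only $v$ has $(\mu,\rho)=(0,e^{i\tau})$. In this basis $Z$ is diagonal. We denote its entries by $Z_{\mu,\rho}$ and the entry of $v$ by $Z_v$.

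We use the following facts about smooth retarded equations \cite{DGVW,HVL}. An equilibrium has a local center manifold, which can be chosen to depend smoothly on parameters and which contains all solutions that stay close to the equilibrium for all $t\in\mathbb R$. If some characteristic root has positive real part, then some nonconstant solution tends to the equilibrium as $t\to-\infty$. If there is no such root, then a small hyperbolic attracting cycle on the center manifold is orbitally exponentially stable, with asymptotic phase, in the full space.

A solution defined and bounded on all of $\mathbb R$ will be called \emph{entire}. Inner products are linear in the first argument.

\subsection{Reduction to the critical system}

\begin{lemma}\label{diss}
Solutions of \eqref{lien} exist and are bounded for $t\ge0$. Entire solutions obey a common bound for $\alpha$ near $\alpha_o$ and bounded $C_j$. If the critical system has no nonzero entire solution, then all entire solutions are uniformly small when $\alpha$ and the $C_j$ are perturbed by sufficiently small amounts.
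\end{lemma}

\begin{proof}
Put $q(y)=y/\sqrt{1+|y|^2}$. Then $|q|\le1$, $\|Dq\|\le1$ and $\langle q,y\rangle\ge|y|-1$. Let
\[
E=\omega\big(\tfrac12|x|^2+\tfrac12|y|^2+\langle x,q(y)\rangle+1\big)+\sum_{j\ge1}I_j,\qquad
I_j=\int_{t-\sigma_j}^te^{s-t+\sigma_j}|x(s)|^2ds.
\]
We have $E\ge\frac\omega4(|x|^2+|y|^2)$ and
\begin{align*}
\dot E={}&\Big\langle x+q,\ (M+\alpha-\alpha_o)x-\tfrac13x^3-\sum_jC_jx(t-\sigma_j)\Big\rangle-\langle q,y\rangle\\
&+\langle x,Dq\,x\rangle+\sum_{j\ge1}\big(e^{\sigma_j}|x|^2-|x(t-\sigma_j)|^2-I_j\big).
\end{align*}
Since $\langle x,x^3\rangle\ge|x|^4/n$, Young's inequality gives
\[
\dot E\le K_0-\frac{|x|^4}{6n}-|y|-\sum_{j\ge1}I_j\le K_1-K_2\sqrt E
\]
with uniform positive constants. This proves forward boundedness. On an entire solution $E\le(K_1/K_2)^2$, since otherwise $E$ would be unbounded in backward time.

If the last assertion failed, there would be entire solutions with $|x(0)|+|y(0)|$ bounded away from zero, along a sequence of perturbations tending to zero. By the Arzel\`a--Ascoli theorem, a subsequence would converge to a nonzero entire solution of the critical system.
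\end{proof}

The next proposition adapts the scheme of \cite{SS} to delay equations. Condition (iii) is used because the semiflow is not invertible.

\begin{proposition}\label{crit}
Suppose that the control vanishes on $x_\alpha$ and that:
\begin{itemize}
\item[(i)] the critical system has no nonzero entire solution;
\item[(ii)] its only imaginary characteristic roots are the simple roots $\pm i$, with $Z_v(i)=0$ and $\Re Z_v'(i)>0$;
\item[(iii)] either $l=0$, or there is an orthogonal projector $Q$ such that $C_j=QC_jQ$ for $j\ge1$ and $C_l$ is invertible on $QW$.
\end{itemize}
Then the control stabilizes the branch almost globally near onset.
\end{proposition}

\begin{proof}
\textbf{Step 1.} The critical system has no root with positive real part. Indeed, such a root would give a nonzero solution tending to zero in backward time. By Lemma \ref{diss} it would be entire, contrary to (i).

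Let $\lambda(\alpha)$ be the root with $\lambda(\alpha_o)=i$. Since $\omega'(\alpha_o)=0$, implicit differentiation gives $\lambda'(\alpha_o)=1/Z_v'(i)$, which has positive real part. On the two-dimensional center manifold, the radial part of the normal form is
\[
\dot\varrho=\varrho\big(\Re\lambda(\alpha)+l_1(\alpha)\varrho^2+O(\varrho^3)\big).
\]
This manifold contains the cycle $x_\alpha$. By Theorem \ref{branch}, $\varrho^2$ is comparable to $\alpha-\alpha_o$ on this cycle. Integrating $\dot\varrho/\varrho$ over a period and letting $\alpha\downarrow\alpha_o$, we get $l_1(\alpha_o)<0$.

Thus the planar Hopf bifurcation is nondegenerate and supercritical. For small $\alpha-\alpha_o>0$, the cycle $x_\alpha$ is hyperbolic and attracts all nonzero points of a neighborhood of the origin in the center manifold. This neighborhood does not depend on $\alpha$. In particular, (G1) holds.

\textbf{Step 2.} By (i) and Lemma \ref{diss}, for small $\alpha-\alpha_o>0$ all entire solutions lie in that neighborhood. Hence all nonzero entire solutions lie in the basin of $x_\alpha$, which is open. The $\omega$-limit set of any solution is nonempty, compact, and made of entire orbits. Either it is $\{0\}$, or it meets the basin, in which case the solution itself enters the basin. This proves (G2). It also shows that the set $\Sigma$ of initial data attracted to zero is closed.

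\textbf{Step 3.} The origin is now hyperbolic, with two unstable roots. If $l=0$, then $\Sigma$ is its stable manifold for an ordinary differential equation, and (G3) follows. Let $l\ge1$. By (iii), system \eqref{lien} defines a semiflow $\mathcal S_t$ on
\[
X=C([-h,0];QW)\times\ker Q\times W,
\]
the components being the history of $Qx$ and the present values of $(I-Q)x$ and $y$.

We claim that $D\mathcal S_t$ has dense range at every point. The variational equation has the form
\begin{align*}
\dot\xi&=L_{11}(t)\xi+L_{12}(t)\zeta-\omega^{-1}\sum_{j\ge1}C_j\xi(t-\sigma_j),\\
\dot\zeta&=L_{21}(t)\xi+L_{22}(t)\zeta,
\end{align*}
where $\xi\in QW$ and $\zeta\in\ker Q\times W$. A composition of bounded operators with dense range has dense range. So it suffices to treat a time interval $[t_1-\delta,t_1]$ with $0<\delta\le\sigma_l-\sigma_{l-1}$.

Prescribe $\zeta(t_1)$ and a $C^1$ function $\xi$ on $[t_1-h,t_1]$. Solve the second equation backwards on $[t_1-\delta,t_1]$. As $C_l$ is invertible on $QW$, the first equation then determines $\xi$ on $[t_1-\delta-h,t_1-h)$. The resulting initial history leads to the prescribed state, and is continuous except for a possible jump at $t_1-h$. Remove the jump by a bounded change on a short interval to the left of $t_1-h$. By Gronwall's inequality, the change in the final state tends to zero with the length of that interval. This proves the claim.

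Let $\iota$ send a $C^1$ history of $x$ to the corresponding point of $X$, with $y(0)$ found from \eqref{lien}. Its derivative also has dense range, because $\dot x(0)$ can be changed arbitrarily by a uniformly small change of the history.

The local stable manifold of the origin in $X$ is the zero set of a $C^1$ submersion $\Gamma$ into $\mathbb R^2$. A dense subspace of $\mathbb R^2$ is all of $\mathbb R^2$, so each map $\Gamma\circ\mathcal S_k\circ\iota$, $k\in\mathbb N$, is a submersion on its open domain. The zero sets of these maps are submanifolds of codimension two, and they cover $\Sigma$. By Baire's theorem, the closed set $\Sigma$ has empty interior.
\end{proof}

\subsection{A frequency criterion}

Put $p(s)=1+\cos\pi s$. The operator
\[
\Pi x(t)=\dot x(t)+x(t)+\tfrac12x(t-\pi)+\tfrac12x(t+\pi)
\]
has the symbol $p(s)+is$. It is the sum of a Popov multiplier and a Zames--Falb multiplier. It satisfies
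\begin{equation}\label{pos}
\int\langle x^3,\Pi x\rangle\,dt\ge0
\end{equation}
for smooth $x$ of compact support, and also for smooth periodic $x$ if we integrate over a period. Indeed, $\langle x^3,\dot x\rangle$ is a total derivative, and H\"older's inequality gives $|\int x_j(t)^3x_j(t\pm\pi)\,dt|\le\int x_j^4\,dt$.

\begin{lemma}\label{freq}
Each of the following conditions implies condition (i) of Proposition \ref{crit}:
\begin{itemize}
\item[(F1)] $\Re Z_{\mu,\rho}(is)\ge0$ for all entries and all $s>0$;
\item[(F2)] there is $\delta>0$ such that $\Re[(p(s)-is)Z_{\mu,\rho}(is)]\ge\delta(s-1)^2$ for all entries and all $s>0$.
\end{itemize}
\end{lemma}

\begin{proof}
The matrices $M$ and $C_j$ are real, so the inequalities extend to $s<0$, with $(|s|-1)^2$ in (F2). The critical system reads
\begin{equation}\label{yeq}
\mathcal Ly+\tfrac13x^3=0,\qquad x=\dot y,\qquad
\mathcal Ly:=\ddot y+y-M\dot y+\sum_jC_j\dot y(t-\sigma_j).
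\end{equation}
Take an entire solution. It is smooth, with bounded derivatives of all orders.

Let $\chi_\ell$ be smooth cut-off functions equal to $1$ on $[-\ell,\ell]$ and to $0$ outside $[-\ell-1,\ell+1]$, with derivatives bounded independently of $\ell$. Put $y_\ell=\chi_\ell y$, $x_\ell=\dot y_\ell$, and
\[
\Theta_\ell=\sup\big\{|y(t)|+|\dot y(t)|+|\ddot y(t)|:\ \big||t|-\ell\big|\le h+5\big\}.
\]
The residual $\mathcal Ly_\ell+\frac13x_\ell^3$ is $O(\Theta_\ell)$ and is supported within distance $h+1$ of $\pm\ell$. The Fourier transform of $\mathcal Ly_\ell$ is $Z(is)\hat x_\ell(s)$.

Assume (F2). Pair the residual with $\Pi x_\ell$. By \eqref{pos} and Plancherel's theorem,
\[
\int(|s|-1)^2|\hat x_\ell(s)|^2ds\le K\Theta_\ell^2,
\]
with $K$ independent of $\ell$. For a test function $\psi\in C_c^\infty(\mathbb R)$, the quantity $|(1-s^2)\hat\psi(s)|$ is bounded by a multiple of $\big||s|-1\big|$. Fatou's lemma therefore gives
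\begin{equation}\label{L2}
\int_{\mathbb R}|\psi*(\ddot x+x)|^2dt\le K_\psi\liminf_{\ell\to\infty}\Theta_\ell^2<\infty.
\end{equation}

Next, a solution of \eqref{yeq} with $\ddot x+x=0$ is zero. Indeed, in that case $x_j=\Re(\zeta_je^{it})$, and $\mathcal Ly$ has no third harmonic. The third harmonic of $x_j^3$ is $\frac14\Re(\zeta_j^3e^{3it})$, so $x=0$. Then $y$ is constant and $y=\mathcal Ly=0$.

By the finiteness of the integrals \eqref{L2}, every locally uniform limit of translates of our solution by $t_k\to\pm\infty$ satisfies $\ddot x+x=0$. All such limits are therefore zero, and $\Theta_\ell\to0$ by compactness. Now \eqref{L2} shows that the solution itself satisfies $\ddot x+x=0$. Hence it is zero.

Under (F1), pair the residual with $x_\ell$ instead. This gives $\int|x|^4dt\le K\liminf\Theta_\ell^2$. As before, all limits of translates vanish, so $\Theta_\ell\to0$ and $x=y=0$.
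\end{proof}

\begin{remark}
For the type ${}^+D_3$, synchronous harmonic oscillations have the symmetry of the target. A control which vanishes on all periodic functions with this symmetry and period thus has $Z(i)=-2a$ on the synchronous mode. This rules out (F1). It is the reason for choosing a multiplier that is purely imaginary at $s=1$.
\end{remark}

\subsection{Construction of the gains}

\begin{lemma}\label{filter}
For every $\bar m\ge0$ there is a function $\kappa(\lambda)=\sum_{j=0}^{N^2}\kappa_je^{-\lambda j\pi/N}$, with real coefficients and $\kappa_{N^2}\ne0$, such that
\begin{equation}\label{jet}
\Re\kappa(i)=-2/\pi,\qquad \Im\kappa(i)>0,
\end{equation}
and such that $c(\lambda)=(1+e^{-\pi\lambda})\kappa(\lambda)$ satisfies, for all $s\ge0$,
\begin{equation}\label{Phi}
\Phi(s):=s^2-1+s\Im c(is)+p(s)\big(\Re c(is)-\bar m\big)\ge\tfrac18(s-1)^2.
\end{equation}
\end{lemma}

\begin{proof}
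\textbf{Step 1: a filter with infinite memory.} Set
\[
B=\bar m+3,\qquad A=26B^2,\qquad \eta=\frac1{16\pi A^2},\qquad \beta=\frac{1-\eta}{1+\eta}.
\]
Put $z=-e^{-\pi\lambda}$ and $w=(z-\beta)/(1-\beta z)$, and define
\[
c_*(\lambda)=-\frac2\pi(1-z)+B(2-3w+w^3)-A\,\frac{1-w^2}{\lambda}.
\]
Then $c_*=(1-z)\kappa_*$, where
\[
\kappa_*(\lambda)=-\frac2\pi+\frac{1+\beta}{1-\beta z}\Big[B(1-w)(2+w)-A\,\frac{1-\beta}{1-\beta z}\int_0^\pi e^{-\lambda\sigma}d\sigma\Big].
\]
Expanding $(1-\beta z)^{-1}$ in a geometric series shows that $\kappa_*$ is the Laplace transform of a real measure $\mathfrak m$ on $[0,\infty)$ whose total variation has an exponentially decaying tail. At $\lambda=i$ we have $z=w=1$, so $\kappa_*(i)=-2/\pi+2iA/\eta$.

\textbf{Step 2: the inequality.} Let $\Phi_*$ be the function \eqref{Phi} formed with $c_*$. We show that $\Phi_*(s)\ge\frac14(s-1)^2$. By continuity we may assume that $s>0$ is not an integer. For $\lambda=is$, write $w=e^{-i\vartheta}$ and $S=\sin\vartheta$. The identity $\frac{1-w}{1+w}=\frac1\eta\frac{1-z}{1+z}$ gives
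\begin{equation}\label{tan}
|\tan(\vartheta/2)|=\eta^{-1}|\cot(\pi s/2)|.
\end{equation}
We also have
\begin{gather*}
1-z=p-i\sin\pi s,\qquad 1-w^2=2S^2+2iS\cos\vartheta,\\
2-3w+w^3=2(1-\cos\vartheta)-4S^2\cos\vartheta+4iS^3.
\end{gather*}
With $f(s)=s^2-1+\frac2\pi s\sin\pi s$, it follows that
\begin{align*}
\Phi_*={}&f+4BsS^3+2AS^2\\
&+p\Big[2B(1-\cos\vartheta)-\bar m-\frac2\pi p-4BS^2\cos\vartheta-\frac{2AS\cos\vartheta}{s}\Big].
\end{align*}
We use three estimates:
\begin{align}
f+4BsS^3&\ge-p-16B^2S^2+\tfrac14s^2\,\mathbf 1_{\{s\ge2\}},\label{e1}\\
p(1-\cos\vartheta)&\ge p-S^2,\label{e2}\\
2Ap|S|/s&\le AS^2+p.\label{e3}
\end{align}

To prove \eqref{e1} for $s\le2$, put $\sigma=s-1$ and write
\[
f=-\sigma^2+2(1+\sigma)(\sigma-\pi^{-1}\sin\pi\sigma).
\]
The last term is nonnegative for $\sigma\ge0$. For $\sigma<0$ it is at least $-\frac{\pi^2}3(1-|\sigma|)|\sigma|^3\ge-\sigma^2$. Since $p=2\sin^2(\pi\sigma/2)\ge2\sigma^2$, we get $f\ge-p$. Also $4Bs|S|^3\le8BS^2\le16B^2S^2$. For $s\ge2$ we have $f\ge s^2/2$: use $\sin\pi s\ge0$ on $[2,3]$, and $s^2/2\ge1+2s/\pi$ for $s\ge3$. It remains to note that $4Bs|S|^3\le s^2/4+16B^2S^2$.

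Inequality \eqref{e2} is clear if $\cos\vartheta\le0$. By \eqref{tan} and $\eta<1$, we always have $p\le1-\cos\vartheta$. If $\cos\vartheta>0$, this gives $p\le S^2$, and \eqref{e2} holds again.

For \eqref{e3}, relation \eqref{tan} gives $|S|\le2\eta|\tan(\pi s/2)|$. Hence $p|S|\le2\eta|\sin\pi s|\le2\pi\eta s$, and the left side of \eqref{e3} is at most $4\pi A\eta=1/(4A)$. This suffices if $p\ge1/(4A)$. If $p<1/(4A)$, then $s>1/2$, and the left side is at most
\[
4Ap|S|\le AS^2+4Ap^2\le AS^2+p.
\]

Combining \eqref{e1}--\eqref{e3} with $0\le p\le2$, we obtain
\begin{align*}
\Phi_*&\ge\Big(2B-\bar m-2-\frac4\pi\Big)p+(A-16B^2-10B)S^2+\tfrac14s^2\,\mathbf 1_{\{s\ge2\}}\\
&\ge p+\tfrac14s^2\,\mathbf 1_{\{s\ge2\}}\ \ge\ \tfrac14(s-1)^2.
\end{align*}

\textbf{Step 3: finitely many delays.} For $0\le j\le N^2$, put
\[
\kappa_j=\mathfrak m\big([j\pi/N,(j+1)\pi/N)\big).
\]
If $\kappa_{N^2}=0$, replace it by $N^{-3}$. As $N\to\infty$, the functions $\kappa(is)$ stay uniformly bounded on $\mathbb R$. By dominated convergence, they tend to $\kappa_*(is)$ in $C^2$ on compact intervals. After changing $\kappa_0$ by $o(1)$, we have \eqref{jet} for large $N$. Then
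\[
\Phi(1)=0,\qquad \Phi'(1)=2+\pi\Re\kappa(i)=0,
\]
and the same is true for $\Phi_*$.

The uniform bound gives $\Phi(s)\ge s^2-K(1+s)$. So \eqref{Phi} holds for $s\ge s_0$, with $s_0>1$ independent of $N$. On $[0,s_0]$, Taylor's formula at $s=1$ gives $|\Phi-\Phi_*|\le\frac18(s-1)^2$ for large $N$. Together with Step 2, this proves \eqref{Phi}.
\end{proof}

\subsection{Proof of Theorem \ref{A}}

Take $N$ and $\kappa_j$ from Lemma \ref{filter}. We verify the conditions of Proposition \ref{crit}. The delays in the last term of \eqref{new} are at most $\pi/2+\tau\le3\pi/2$. Hence the largest delay is $h=(N+1)\pi$, and its coefficient is $\kappa_{N^2}I$. So (iii) holds with $Q=I$. The entries of $Z$ are
\[
Z_{\mu,\rho}(\lambda)=\lambda+\lambda^{-1}-\mu+c(\lambda)+\varepsilon(1+e^{-\pi\lambda})-be^{-\pi\lambda/2}(1-\rho e^{-\tau\lambda}).
\]

\textbf{Step 1: the frequency inequality.} We have
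\[
\Re[(p-is)Z_{\mu,\rho}(is)]=\Phi(s)+(\bar m-\mu)p+b\Psi_\rho(s)+\varepsilon(p^2-s\sin\pi s),
\]
where
\[
\Psi_\rho(s)=-\Re\big[(p(s)-is)e^{-i\pi s/2}(1-\rho e^{-i\tau s})\big].
\]
If $\rho\ne e^{i\tau}$, then $\Psi_\rho(1)=1-\Re(\rho e^{-i\tau})>0$. If $\rho=e^{i\tau}$, then $\Psi_\rho(1)=0$ and $\Psi_\rho'(1)=\Re(i\tau)=0$. Moreover, $\Psi_\rho$ grows at most linearly. Hence there is $K>0$ such that $\Psi_\rho(s)\ge-K(s-1)^2$ for all $s\ge0$ and all eigenvalues $\rho$ of $R$. Put $b^*=1/(16K)$ and fix $b\in(0,b^*)$. Then, for $s>0$ and $\varepsilon\ge0$,
\begin{equation}\label{key}
\Re[(p-is)Z_{\mu,\rho}(is)]\ge\tfrac1{16}(s-1)^2-\varepsilon s\sin\pi s.
\end{equation}

\textbf{Step 2: condition (ii).} The number $Z_{\mu,\rho}(i)=-\mu+ib(1-\rho e^{-i\tau})$ has zero imaginary part only if $\rho=e^{i\tau}$. It therefore vanishes only for the entry of $v$. By \eqref{jet},
\begin{equation}\label{der}
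Z_v'(i)=2+\pi\kappa(i)+\pi\varepsilon+ib\tau=\pi\varepsilon+i\gamma,\qquad
\gamma:=\pi\Im\kappa(i)+b\tau>0.
\end{equation}
Thus $\pm i$ are simple roots for every $\varepsilon$. For $\varepsilon=0$, inequality \eqref{key} excludes other imaginary roots. Imaginary roots are bounded uniformly in $\varepsilon\in[0,1]$, so by Rouch\'e's theorem there are no others for small $\varepsilon$ either. This proves (ii) for small $\varepsilon>0$.

\textbf{Step 3: condition (i).} For $\varepsilon=0$, condition (i) follows from \eqref{key} and Lemma \ref{freq}. Suppose that it fails along a sequence $\varepsilon_k\downarrow0$. By Lemma \ref{diss}, the corresponding nonzero entire solutions tend to zero uniformly. So they lie on the two-dimensional center manifold, with $\varepsilon$ as the parameter.

Near the origin, the flow on this manifold rotates with angular velocity close to $1$. The successive intersections of an entire orbit with a ray form a monotone two-sided sequence. Its supremum is a nonzero fixed point of the return map. Hence there are nonconstant periodic solutions $(x^{(k)},y^{(k)})$ with supremum norms $r_k\to0$ and frequencies $\omega_k\to1$.

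We show that $\omega_k>1$ for large $k$, after passing to a subsequence. The solutions divided by $r_k$ converge, along a subsequence, to a nonzero $2\pi$-periodic solution of the linearized system at $\varepsilon=0$. By Step 2, its first component is $\Re(\zeta ve^{it})$ with $\zeta\ne0$. Take the first Fourier coefficient of \eqref{yeq} and its inner product with $v$. This gives
\[
Z_v(i\omega_k)\,r_k\big(\tfrac12\zeta+o(1)\big)+r_k^3\big(\tfrac12\nu|\zeta|^2\zeta+o(1)\big)=0.
\]
Therefore $\Re Z_v(i\omega_k)<0$ for large $k$. On the other hand, $Z_v(i)=0$, and by \eqref{der} the derivative of $s\mapsto\Re Z_v(is)$ at $s=1$ is $-\gamma$. So this function decreases on a fixed neighborhood of $s=1$ for all small $\varepsilon$. It follows that $\omega_k>1$.

For $s>1$ we have $s\sin\pi s\le2(s-1)^2$. Indeed, the left side is nonpositive on $[1,2]$, and $s\le2(s-1)^2$ for $s\ge2$. Thus the right side of \eqref{key} is positive for all $s>1$ once $\varepsilon<1/32$. The function $x^{(k)}=\dot y^{(k)}$ has zero mean, so all its frequencies have modulus greater than $1$. By Parseval's identity,
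\[
\int\langle\mathcal Ly^{(k)},\Pi x^{(k)}\rangle\,dt>0,
\]
where the integral is taken over a period. This contradicts \eqref{yeq} and \eqref{pos}. Hence (i) holds for all small $\varepsilon>0$, and Proposition \ref{crit} completes the proof. \qed

\subsection{Proof of Theorem \ref{B}}

For the control \eqref{old1},
\[
Z_{\mu,\rho}(\lambda)=\lambda+\lambda^{-1}-\mu+b(1-\rho e^{-\tau\lambda}).
\]
If $\rho=0$, the real part on the imaginary axis is $b-\mu>0$. If $|\rho|=1$, the eigenvector lies in the range of $P$. Then $\mu\le0$, and the real part is nonnegative. Thus (F1) holds, and (i) follows.

If an entry vanishes at $is$ with $s>0$, its real part gives $\mu=0$ and $\rho=e^{i\tau s}$. Its imaginary part then gives $s=1$. So the entry is $Z_v$, and $Z_v'(i)=2+b\tau>0$. This proves (ii). Finally, $C_1=-bR$, so (iii) holds with $Q=P$.

For \eqref{old2} we have $l=0$ and $Z_{\mu,\rho}=\lambda+\lambda^{-1}-\mu+b(1-|\rho|)$. If $t_0=1/2$, then $R=-P$, so $|\rho|=1$ means $\rho=-1=e^{i\tau}$. The same argument applies, with $Z_v'(i)=2$. \qed

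\subsection{Proof of Proposition \ref{C}}

On the synchronous mode, $M=2a$, $P=1$ and $R=-1$. Under \eqref{old1}, the characteristic function of this mode at $\alpha_o$ is $\lambda F(\lambda)$, where
\[
F(\lambda)=\lambda+\lambda^{-1}-2a+b(1+e^{-\pi\lambda}).
\]
Under \eqref{old2} it is the same function with $b=0$. For $b=0$, the roots $a\pm\sqrt{a^2-1}$ lie in the half-strip $\Re\lambda>0$, $|\Im\lambda|<1$. Roots with $\Re\lambda\ge0$ are bounded locally uniformly in $b$.

Let $b\ge0$. Then $F(i)=-2a\neq 0$, and
\begin{align*}
\Im F(is)&=s-s^{-1}-b\sin\pi s<0&&(0<s<1),\\
\Im F(\xi+i)&=1-(1+\xi^2)^{-1}>0&&(\xi>0).
\end{align*}
Since zero is not a root and roots come in conjugate pairs, no root lies on the boundary of the half-strip. So two roots remain inside it for all $b\ge0$.

For $b\le0$ we have $\Re F(is)=bp(s)-2a<0$. So two roots remain in the right half-plane.

In either case, the origin has a root with positive real part at $\alpha_o$. As $\alpha\downarrow\alpha_o$, the monodromy operator of $x_\alpha$ for \eqref{lien} converges in norm to the time-$2\pi$ map of the linearization at the origin. Hence it has an eigenvalue outside the unit circle. \qed

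\section{Conclusions}\label{concl}

In a Van der Pol network with a symmetric coupling matrix, linear non-invasive feedback can select any $\mathbb C$-axial cycle near onset and make it attract an open dense set of initial data. In particular, the obstruction for the type ${}^+D_3$ holds for the controls \eqref{old1} and \eqref{old2} at every positive coupling strength, but it disappears when more delays are allowed.

The general construction is an existence result. We have not estimated the length of the interval $(\alpha_o,\alpha^*)$, which comes from compactness arguments. The gains and the number of delays in Lemma \ref{filter} are large, and we have not tried to minimize them. Cycles far from onset and non-axial branches are not covered.

\section{Appendix}

Label the vertices of the cube by $(\xi_1,\xi_2,\xi_3)\in\{\pm1\}^3$, and regard $W$ as the space of functions on the vertices. Let $U_k$ be spanned by the products of $k$ distinct coordinates. Then $\mathcal B=-2k$ on $U_k$. At $\alpha_o=ka$, we thus have $M=(k-j)a$ on $U_j$ and $\ker M=U_k$.

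In the notation of \cite{BHKR}, the left superscript $+$ or $-$ requires functions to be even or odd under $\xi\mapsto-\xi$. The table lists one representative of each type, with $\varsigma=e^{2\pi i/3}$. Its entries are obtained by applying the rotations in each group to the monomials in $\xi$.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$k$&Type&$v$, up to a factor&$PW$\\
\hline
0&${}^+S_4$&$1$&$U_0$\\
\hline
1&${}^-D_4^z$&$\xi_3$&$\mathbb Rv$\\
1&${}^-D_2^d$&$\xi_1+\xi_2$&$\mathbb Rv$\\
1&${}^-D_3^z$&$\xi_1+\xi_2+\xi_3$&$\mathbb Rv\oplus U_3$\\
1&${}^-\mathbb Z_4^c$&$\xi_1+i\xi_2$&$\operatorname{span}\{\xi_1,\xi_2\}$\\
1&${}^-\mathbb Z_3^t$&$\xi_1+\varsigma\xi_2+\varsigma^2\xi_3$&$U_1\oplus U_3$\\
\hline
2&${}^+D_4^d$&$\xi_1\xi_2$&$\mathbb Rv$\\
2&${}^+D_2^d$&$(\xi_1-\xi_2)\xi_3$&$\mathbb Rv$\\
2&${}^+D_3$&$\xi_2\xi_3+\xi_1\xi_3+\xi_1\xi_2$&$U_0\oplus\mathbb Rv$\\
2&${}^+\mathbb Z_4^c$&$(\xi_1+i\xi_2)\xi_3$&$\operatorname{span}\{\xi_1\xi_3,\xi_2\xi_3\}$\\
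2&${}^+\mathbb Z_3^t$&$\xi_2\xi_3+\varsigma\xi_1\xi_3+\varsigma^2\xi_1\xi_2$&$U_0\oplus U_2$\\
\hline
3&${}^-S_4^-$&$\xi_1\xi_2\xi_3$&$U_3$\\
\hline
\end{tabular}
\end{center}

In the rows with real $v$, the space $PW\cap U_k$ is one-dimensional. In the other rows, the generating rotation has simple eigenvalues on $PW\cap U_k$. Hence all twelve types are $\mathbb C$-axial. The last column shows that $M$ is negative semidefinite on $PW$ for all types except ${}^+D_3$ and ${}^+\mathbb Z_3^t$.

\end{document}
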